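# How Many Snapshots Reveal a Source? Sharp Source Inference on Trees via Electrical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feizi, Médard, Quon, Kellis and Duffy proved that, for the susceptible-infected model on a tree, the true source and observation time maximize the expected Network Infusion score. This describes the limit of infinitely many snapshots. We show that their score can need exponentially many snapshots, and we determine how many are really necessary. On every leafless tree of bounded degree, we compute the Hellinger distance between the snapshot laws of two sources, up to constant factors, from three effective resistances. The two observation times may differ. The formula yields an estimator for unknown observation time that is locally minimax at every source up to a logarithmic factor. A second estimator, based on unit flows, attains the minimax sample complexity $\Theta(\min\{t,\ell\}\log(1/\epsilon))$. Here $t$ is the observation time, $\epsilon$ is the error probability, and $\ell$ is the length of the longest unbranched path. If the source has two transient branches, this estimator locates it from one snapshot with an error that does not grow with time. No symmetry or growth condition is assumed.

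## 1 Introduction

An epidemic, a rumor or a piece of malware leaves behind a set of affected nodes, and often little else. Source inference asks where the spread began, given the network and snapshots of this set.

Feizi et al. [1] proposed Network Infusion (NI) for this task. NI scores a candidate source and time by treating the states of different nodes as independent. Their main theorem says that, on an infinite tree, no candidate has a larger expected score than the true pair. The theorem covers irregular trees, but it gives no error probability for a finite number of snapshots. The guarantees of this kind in [2]–[6] rely on the tree being regular, statistically homogeneous, or balanced around the source.

This paper gives a finite-sample theory for irregular trees, with matching lower bounds.

1. We determine, up to constants, how far apart the snapshot laws of two sources are (Theorem 1).
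2. For unknown observation time, we determine the number of snapshots needed at each source, up to a logarithmic factor (Theorem 2).
3. We give a flow-based score that attains the minimax number of snapshots on each tree, up to constants (Theorem 3 and Corollary 1).

The score has to be changed: NI can fail with exponentially many snapshots where a bounded number suffices (Proposition 1). Appendix A develops the tools, and Appendix B proves these results.

## 2 Problem Setup, Statistical Difficulties, and Prior Work

### 2.1 Source Inference Problem Setup

Let $G=(V,E)$ be an infinite undirected tree with degrees between $2$ and $\Delta$, and let $d$ be its graph distance. In the susceptible-infected (SI) model, edges carry independent exponential delays of mean one. For a source $s$, the infected set $V^t$ consists of the nodes whose path from $s$ has total delay at most $t$. This set is finite and connected, and we denote its law by $P_{s,t}$.

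We observe snapshots $A_1,\dots,A_N$ of independent spreads from one source. The estimator knows $G$ and an integer *horizon* $r\ge2$, which serves as an upper bound on the observation times.

Throughout, $0<\epsilon\le1/8$, and $e\subset A$ means that both ends of the edge $e$ lie in $A$. The letter $K$ denotes positive constants that depend only on $\Delta$ and may change from line to line. We write $a\lesssim b$ for $a\le Kb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

The Hellinger distance is given by $H^2(P,P')=\sum_A(\sqrt{P(A)}-\sqrt{P'(A)})^2\le2$. Its square is jointly convex, is subadditive over products, and cannot increase under a map. For any test between $P$ and $P'$ based on $N$ samples [15, Ch. 2],

$$\text{sum of the two error probabilities}\ \ge\ \tfrac12\,(1-H^2/2)^{2N}.\tag{1}$$

### 2.2 Statistical Difficulties of the Source Inference Problem

Let $p_{ij}(t)=\Pr[\mathrm{Poisson}(t)\ge d(i,j)]$. The maximum-likelihood NI score is

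$$\mathcal L(i,t')=\sum_{j\in V^t}\log p_{ij}(t')+\sum_{j\notin V^t}\log(1-p_{ij}(t')).$$

Theorem 1 of [1] states that $\mathbb E\mathcal L(s,t)\ge\mathbb E\mathcal L(i,t')$ for all $i,t'$. On an irregular tree, these expectations can be dominated by rare events.

**Proposition 1.** *There is a tree of bounded degree and minimum degree three with the following property. For every integer $t\ge1$ there is a source $s$ with a neighbor $v$ such that*

$$P_{s,t}\big[\mathcal L(v,t)>\mathcal L(s,t)\big]\ge1-O(e^{-t/3}).$$

*Hence the NI score summed over $N\le e^{t/4}$ snapshots selects a wrong node with probability tending to one, even when $t$ is known.*

**Remark 1 (Leaves).** Leaves can make inference exponentially hard. If $s$ and $v$ are leaves with a common neighbor, exchanging their two delays shows that $P_{s,t}$ and $P_{v,t}$ are within total variation $(1+t)e^{-t}$. Our positive results still apply to a tree with leaves when the source lies on a two-way infinite path. One restricts the tree and the snapshots to the union of all such paths.

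### 2.3 Prior Work

Shah and Zaman [2], [3] analyzed rumor centrality from one snapshot on regular trees, Galton–Watson trees, and polynomially growing trees balanced around the source. They also showed that detection fails on the line. For several independent snapshots, Wang, Dong, Zhang and Tan [4] proved exponential decay of the error on regular trees. This is the closest earlier result to ours. Rácz and Richey [7] treated several snapshots of adaptive diffusions, also on regular trees.

Khim and Loh [5] constructed confidence sets of bounded size on regular trees, and Addario-Berry et al. [6] found their optimal size. Khim and Loh also showed that centrality estimators fail when two regular trees of different degrees are joined, and asked for guarantees on more general trees. Our results provide these when, as in [1], time is continuous and the network is known. Yu and Tan [8] studied the computation of likelihoods in this setting.

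Several of our tools have precedents. Flow-weighted estimators and conductance bounds were used for broadcasting on trees by Evans, Kenyon, Peres and Schulman [9]. Flows were applied to first-passage percolation on trees by Lyons and Pemantle [10]. Perturbing many delays at small statistical cost is a known way to bound fluctuations from below [11], [12]. Estimation by pairwise tests goes back to Le Cam and Birgé [13]. We use standard facts on electrical networks from [14, Ch. 2].

## 3 Main Results

We first introduce an electrical network and use it to measure the distance between sources. We then present two inference algorithms.

### 3.1 The Grounded Network

**Definition 1.** Give every edge of $G$ resistance one, and join every node to the ground by a resistor of resistance $r^2$. Let $g(x,y)$ be the voltage at $y$ when a unit current enters at $x$. Equivalently, $g=(L+r^{-2}I)^{-1}$ on $\ell^2(V)$, where $L$ is the graph Laplacian. Put

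$$R_x=g(x,x),\qquad R_{xy}=R_x+R_y-2g(x,y).$$

These are the effective resistances from $x$ to the ground and from $x$ to $y$. Note that $g$ is positive and symmetric, and that $\sum_y g(x,y)=r^2$.

For neighbors $x,y$, the *branch* $(x,y)$ consists of the edge $xy$ and everything beyond $y$. Let $C_{xy}$ be the conductance from $x$ to the ground through this branch. The series and parallel laws give

$$C_{xy}=\frac S{1+S}\quad\text{with}\quad S=r^{-2}+\sum_{w\sim y,\,w\ne x}C_{yw},\qquad \frac1{R_x}=r^{-2}+\sum_{y\sim x}C_{xy}.\tag{2}$$

**Definition 2.** For $s\neq v$ and times $t,t'$, let

$$J(s,v)=d(s,v)-R_{sv},\qquad \Gamma(s,v)=J(s,v)+\Big(\frac{R_s-R_v}{R_s+R_v}\Big)^2,$$

$$D(s,t;v,t')=\Gamma(s,v)+\frac{(t'-t+R_s-R_v)^2}{R_s+R_v}.$$

Lemma 3 below implies that $J(s,v)\ge1/(64r)$. If $s,v$ are neighbors, let $a,b$ be their resistances to the ground after the edge $sv$ is deleted. Then

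$$J(s,v)=\frac1{1+a+b},\qquad R_s=\frac{a(1+b)}{1+a+b},\qquad R_s-R_v=\frac{a-b}{1+a+b}.\tag{3}$$

### 3.2 The Distance Between Two Sources

**Theorem 1.** *Let $s\ne v$ and $D=D(s,t;v,t')$.*

*(a) If $t,t'\le r$, then $H^2(P_{s,t},P_{v,t'})\gtrsim\min\{1,D\}$.*

*(b) If $t,t'\ge r/4$, then $H^2(P_{s,t},P_{v,t'})\lesssim\min\{1,D\}$.*

*In particular, for $t,t'\in[r/4,r]$,*

$$H^2(P_{s,t},P_{v,t'})\asymp\min\left\{1,\ d(s,v)-R_{sv}+\Big(\frac{R_s-R_v}{R_s+R_v}\Big)^2+\frac{(t'-t+R_s-R_v)^2}{R_s+R_v}\right\}.$$

**Remark 2.** Each branch acts as a noisy clock that measures how long ago its root was infected. The term $J$ comes from comparing clocks at different points of the path from $s$ to $v$. The second term comes from the variance of their average, and the third from its mean. Part (b) says that no other feature of a snapshot helps by more than a constant factor.

### 3.3 Source Inference with Unknown Snapshot Time

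For each pair $\{s,v\}$, Appendix B.4 constructs a test that does not use the observation time. Under either source, and at any common time $t\le r$, it errs with probability at most $2e^{-N\Gamma(s,v)/K}$.

**Algorithm 1.** Run this test on every pair of nodes that are infected in all snapshots. Output the node that wins all its tests, or an arbitrary node if there is none.

Say that an estimator *succeeds* under $P_{s,t}$ if, given $N$ samples from this law, it outputs $s$ with probability at least $1-\epsilon$. A constant estimator succeeds for one source, so lower bounds must concern two.

**Theorem 2.** *Let $\gamma(s)=\min_{v\ne s}\Gamma(s,v)$.*

*(a) For every $s$ and $t\le r$, Algorithm 1 succeeds under $P_{s,t}$ if $N\ge K\gamma(s)^{-1}\log(r/\epsilon)$.*

*(b) For every $s$ and $t\in[r/3,2r/3]$, there are $v\neq s$ and $t'\le r$ such that any estimator succeeding under both $P_{s,t}$ and $P_{v,t'}$ has $N\gtrsim\gamma(s)^{-1}\log(1/\epsilon)$.*

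*(c) If $s,v$ are neighbors and $t\ge r/4$, any estimator succeeding under both $P_{s,t}$ and $P_{v,t}$ has $N\gtrsim R_s\log(1/\epsilon)$.*

### 3.4 Flow-based Source Inference

For a branch $(x,y)$, remove the ground resistors and join its nodes at distance $r$ from $x$ into one sink. Take the unit current from $x$ to this sink, and continue it from each of those nodes along a single infinite ray. Call the resulting flow $\theta^{xy}$. It depends only on $G$ and $r$.

For a node $v$, let $\theta^{v,1},\theta^{v,2}$ be the flows of its two branches of largest conductance. Let $\rho(v)\geq 1$ be the reciprocal of the smaller of these two conductances. Put $\omega_0=2\log(2\Delta)$.

**Algorithm 2.** Choose $\omega\in[\omega_0,N\omega_0]$ and set $\lambda=e^{\omega/N}-1$. Among the nodes infected in all snapshots, output a maximizer $\hat s$ of

$$F(v)=\min_{i=1,2}\ \prod_{n=1}^N\ \prod_{e\subset A_n}\big(1+\lambda\theta^{v,i}_e\big).$$

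**Theorem 3.** *Let the snapshots be taken at arbitrary unknown times $t_1,\dots,t_N\le r$. For every source $s$ and integer $m\ge1$,*

$$\Pr[d(\hat s,s)\ge m]\le3\exp\Big(-\frac{m\omega}K+\frac{K\omega^2\rho(s)}N\Big).$$

*In particular, each of the following holds with probability at least $1-\epsilon$.*

- *With one snapshot, $d(\hat s,s)\lesssim\rho(s)+\log(1/\epsilon)$.*
- *With a suitable $\omega\asymp\log(1/\epsilon)$ and $N\ge K\rho(s)\log(1/\epsilon)$, we have $\hat s=s$.*

If two branches at $s$ are transient, meaning that they have finite resistance to infinity, then $\rho(s)$ is bounded in $r$ by Lemma 1. Both guarantees are then independent of time.

Let $\ell\in[1,\infty]$ be the supremum of the lengths of paths whose interior nodes all have degree two.

**Corollary 1.** *For $t\ge1$, the least $N$ for which some estimator succeeds under $P_{s,t}$ for every $s\in V$ satisfies*

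$$N\asymp\min\{t,\ell\}\,\log(1/\epsilon).$$

*Algorithm 2 with $r=\lceil2t\rceil$ attains this order.*

## 4 Performance on Example Networks

Fix $\epsilon$ and take $r=\lceil2t\rceil$.

**Minimum degree three.** Here $\ell=1$, so a bounded number of snapshots suffices at every time. This covers the tree of Proposition 1 and the asymmetric tree of [5].

**Polynomial growth.** Let $G$ be spherically symmetric with $\Theta(n^\alpha)$ nodes at level $n$. At the root and its neighbors, Lemma 1 shows that $R$ and $\rho$ both have order $\sum_{n\le r}n^{-\alpha}$. By Theorems 2(c) and 3, the number of snapshots needed to succeed at all these sources has order

$$t^{1-\alpha}\quad(0\le\alpha<1),\qquad \log t\quad(\alpha=1),\qquad 1\quad(\alpha>1).$$

The one-snapshot guarantee of [3] for all $\alpha>0$ is consistent with this, because it concerns only a source at the root.

**The cost of unknown time.** Attach a ray to a 3-regular tree. Let $s,v$ be its nodes at distances $j,j+1$ from the junction, with $1\le j\le r/K$. In (3) we have $a\asymp j$ and $b\asymp r$. Hence $D(s,t;v,t)\asymp1/j$, while $\Gamma(s,v)\asymp1/r+1/j^2$. Telling $s$ from $v$ therefore takes order $j$ snapshots when the time is known, and order $\min\{j^2,t\}$ when it is not.

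## 5 Discussion

On a tree, the information that a snapshot holds about its source is governed by effective resistances. The mean-field inequality of [1] needs fewer assumptions than our results. We use exponential delays, bounded degrees and a horizon $r$, and our upper and lower bounds match when $r$ is comparable to $t$. A factor of order at most $\log r$ remains between parts (a) and (b) of Theorem 2. Networks with cycles are not covered. There a snapshot no longer reveals which edges carried the infection, and our statistics rely on that information.

## Appendix A: Flows, Resistances and Time Shifts

### A.1 Branches

Let $\hat R_{xy}$ be the resistance of the branch $(x,y)$ from $x$ to depth $r$, without ground resistors.

**Lemma 1.** *We have $\frac12\le\hat R_{xy}C_{xy}\le2$. Consequently $\frac1{2r}\le C_{xy}\le1$ and $\frac1{\Delta+1}\le R_x\le r$.*

**Proof.** Consider functions $h$ on the branch with $h(x)=1$. By Dirichlet's principle, $C_{xy}$ is the minimum of $\sum_e(\nabla_eh)^2+r^{-2}\sum_{w\ne x}h(w)^2$. Likewise, $1/\hat R_{xy}$ is the minimum of $\sum_e(\nabla_eh)^2$ over those $h$ that vanish from depth $r$ on.

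Let $h$ attain the first minimum, and multiply it by $(1-d(x,\cdot)/r)_+$. On the edge entering $w$, the new gradient is at most $|\nabla h|+|h(w)|/r$ in absolute value. Thus $1/\hat R_{xy}\le2C_{xy}$.

Now let $h$ attain the second minimum. Since $G$ has no leaves, every sub-branch has resistance at most $r$ to depth $r$. The current entering $w$ is therefore at least $h(w)/r$, and so $C_{xy}\le2/\hat R_{xy}$.

The remaining claims follow from $\hat R_{xy}\le r$ and (2). ∎

### A.2 Flow Martingales

A *flow from $s$ of strength $\sigma$* is a real function $\theta$ on the edges, oriented away from $s$, that has outflow $\sigma$ at $s$ and is conserved at all other nodes. Put

$$X(A)=\sum_{e\subset A}\theta_e,\qquad Q(A)=\sum_{e\subset A}\theta_e^2.$$

We say that $\theta$ has *cost at most $W$* if $|\theta|\le2$ and there are finitely many edge-disjoint outward rays $\xi$, with $\theta^2$ equal to a constant $b_\xi$ on each, such that

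$$\sum_{e\text{ on none of the rays}}\theta_e^2+r\sum_\xi b_\xi\le W.$$

For a nonnegative flow, the sum of $\theta_e^2$ over a level cannot increase with depth. Hence $\theta^{xy}$ has cost at most $2\hat R_{xy}\le4/C_{xy}$.

**Lemma 2.** *Let $A\sim P_{s,t}$. Every bounded flow $\theta\ge-1$ from $s$ of strength $\sigma$ satisfies*

$$\mathbb E\prod_{e\subset A}(1+\theta_e)\le e^{\sigma t}.\tag{4}$$

*For any flow from $s$ of strength $\sigma$ and cost at most $W$, and any $t\le r$, the variable $M=X(A)-\sigma t$ satisfies*

$$\mathbb EM=0,\qquad \mathbb EM^2=\mathbb EQ\le W,\qquad \mathbb EM^4+\mathbb EQ^2\lesssim W^2,$$

$$\mathbb Ee^{uQ}\le e^{2uW}\quad(0\le u\le\tfrac14),\qquad \mathbb Ee^{\lambda M}\le e^{4\lambda^2W}\quad(|\lambda|\le\tfrac18).$$

**Proof.** The total flow on the boundary edges of a finite connected set containing $s$ is $\sigma$. Each boundary edge of $V^t$ is crossed at rate one. Hence

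$$X(V^t)-\sigma t\qquad\text{and}\qquad e^{-\sigma t}\prod_{e\subset V^t}(1+\theta_e)$$

are local martingales. The second is nonnegative when $\theta\ge-1$, which gives (4). The first has quadratic variation $Q(V^t)$.

Let $N_\xi$ count the edges of $\xi$ crossed within time $r$ after its first node is infected. These are independent Poisson$(r)$ variables, and

$$Q\le\sum_{e\text{ on none of the rays}}\theta_e^2+\sum_\xi b_\xi N_\xi.$$

Thus $\mathbb EQ\le W$ and, by Minkowski's inequality, $\mathbb EQ^2\le2W^2$. The bound on $\mathbb Ee^{uQ}$ follows from $e^x-1\le2x$ on $[0,1]$.

The first local martingale is therefore a square-integrable martingale, so $\mathbb EM=0$ and $\mathbb EM^2=\mathbb EQ$. The Burkholder–Davis–Gundy (BDG) inequality bounds the fourth moment of a local martingale started at zero by a universal constant times the second moment of its quadratic variation [16]. This gives $\mathbb EM^4\lesssim W^2$.

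Finally, apply (4) to $2\lambda\theta$ and use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. This gives $\mathbb Ee^{2\lambda M-4\lambda^2Q}\le1$. By Cauchy–Schwarz,

$$\mathbb Ee^{\lambda M}\le(\mathbb Ee^{4\lambda^2Q})^{1/2}\le e^{4\lambda^2W}.\qquad∎$$

### A.3 Reduction to a Path

Fix $s\ne v$, and let $s=x_0,\dots,x_k=v$ be the path between them. Write $J=J(s,v)$ and $\Sigma=R_s+R_v$.

Let $G_j$ be the component of $x_j$ after the path edges are deleted. Let $c_j$ be the conductance from $x_j$ to the ground within $G_j$, including the ground resistor of $x_j$. Then $r^{-2}\le c_j\le\Delta$ and $c_0,c_k\ge1/(2r)$. Put $c=\sum_jc_j$.

For $\nu=(\nu_0,\dots,\nu_k)$, let $\nu_{\ge i}$ and $\nu_{<i}$ denote its partial sums, and define

$$\sigma(\nu)=\sum_j\nu_j,\qquad \beta(\nu)=\sum_j(2j-k)\nu_j=\sum_{i=1}^k(\nu_{\ge i}-\nu_{<i}),$$

$$\mathcal E(\nu)=\sum_{i=1}^k(\nu_{\ge i}^2+\nu_{<i}^2)+\sum_j\frac{\nu_j^2}{c_j}.$$

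Let $p_j=c_jg(s,x_j)$ and $q_j=c_jg(v,x_j)$. These are the parts of the unit currents from $s$ and from $v$ that leave the path at $x_j$. Thus $p$ and $q$ are probability vectors. Put $\nu^-=q-p$ and $\nu^+=(p+q)/2$.

**Lemma 3.** *(a) We have*

$$\beta(\nu^-)=2J,\qquad \mathcal E(\nu^-)\le2J,\qquad \beta(\nu^+)=R_s-R_v,\qquad \mathcal E(\nu^+)\lesssim\Sigma+J.$$

*(b) If $J\le1/4$, there is $z\in\{0,\dots,k\}$ with*

$$\sum_jc_j(j-z)^2\le16J.\tag{5}$$

*In that case $k^2\le64rJ$, and every such $z$ satisfies*

$$|R_s-R_v+k-2z|\le6\sqrt{J\Sigma},\qquad R_s\le z+5/c.\tag{6}$$

**Proof.** (a) Ohm's law and the energy identity give

$$\sum_jjp_j=\sum_ip_{\ge i}=R_s-g(s,v),\qquad \sum_ip_{\ge i}^2+\sum_j\frac{p_j^2}{c_j}=R_s.\tag{7}$$

The same identities hold for $q$, with $k-j$, $q_{<i}$ and $R_v$ in place of $j$, $p_{\ge i}$ and $R_s$. The values of $\beta$ follow.

A unit current from $s$ to $v$ has voltages $u_j=g(s,x_j)-g(v,x_j)$ and path currents $I_i=u_{i-1}-u_i=p_{\ge i}+q_{<i}$. Hence $\sum_iI_i=R_{sv}=\sum_iI_i^2+\sum_jc_ju_j^2$, and so

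$$J=\sum_i(1-I_i)^2+\sum_jc_ju_j^2.\tag{8}$$

Since $\nu^-_{\ge i}=-\nu^-_{<i}=1-I_i$ and $\nu^-_j=-c_ju_j$, we get $\mathcal E(\nu^-)\le2J$. The bound on $\mathcal E(\nu^+)$ then follows from (7) and $\nu^+=p+\nu^-/2=q-\nu^-/2$.

(b) By (8), every $I_i$ is at least $1/2$. Let $z$ minimize $|u_z|$. Then $|j-z|/2\le|u_j-u_z|\le2|u_j|$, and (8) gives (5). The terms $j=0$ and $j=k$ of (5) sum to at least $k^2/(4r)$, so $k^2\le64rJ$.

By (a), $R_s-R_v+k-2z=\sum_j(j-z)(p_j+q_j)$. By Cauchy–Schwarz, (5) and (7), this is at most $4\sqrt J(\sqrt{R_s}+\sqrt{R_v})\le6\sqrt{J\Sigma}$ in absolute value.

Finally, apply Thomson's principle to the unit flow from $s$ that sends $c_j/c$ to the ground at $x_j$. It gives

$$R_s\le\sum_j\frac{jc_j}c+\frac1c\le z+\frac{16J+1}c.\qquad∎$$

### A.4 Shifting the Observation Time

Consider a rooted tree of finite maximum degree, with root $o$, and write $x^-$ for the parent of $x$. Let $\mu_a$ be the law of the SI snapshot from $o$ at time $a$. For $a\le0$, let it be the point mass at $\{o\}$. Put $\Lambda=\Delta+5$.

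**Lemma 4.** *Suppose that the nodes $x\ne o$ have weights $C_x\in[1/(3r),1]$ such that*

$$\sum_{y:\,y^-=x}C_y\le C_x+\Lambda C_x^2\quad(x\neq o),\qquad \sum_{y:\,y^-=o}C_y\le\hat c.$$

*Then the following hold, with constants depending only on $\Lambda$.*

*(i) If $a,a'\ge r/16$, then $H^2(\mu_a,\mu_{a'})\lesssim\hat c\,(a-a')^2$.*

*(ii) If $a\ge r/8$ and $\zeta$ is a random variable of mean zero, then $H^2(\mu_a,\mathbb E\mu_{a+\zeta})\lesssim\hat c^{\,2}\,\mathbb E\zeta^4$.*

**Proof.** We may assume that $o$ has a child, so that $\hat c\ge1/(3r)$. The idea is to spread the extra time along each ray at a rate set by the weights.

*Step 1: a deterministic sum.* Define $\kappa_x$ by $1+4\kappa_x=(1+(\Lambda+1)C_x)^2$, so that $\kappa_x\lesssim C_x$. Put $w_o=1$ and $w_x=w_{x^-}(1+4\kappa_x)^{-1/2}$. By the hypothesis,

$$w_{x^-}C_x=w_x\big(C_x+(\Lambda+1)C_x^2\big)\ge w_xC_x^2+w_x\sum_{y:\,y^-=x}C_y.$$

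Summing level by level gives

$$\sum_{x\ne o}w_xC_x^2\le\hat c.\tag{9}$$

*Step 2: a change of variables.* Fix $a\ge r/16$ and a finite connected set $A\ni o$. Let $\partial A$ be the set of nodes outside $A$ whose parent is in $A$. Put $u_o=0$, and $u_x=a$ for $x\in\partial A$. Integrating over the infection times $u_x$, $x\in A\setminus\{o\}$, gives

$$\mu_a(A)=\int_{\{u_{x^-}<u_x<a\}}\exp\Big(-\sum_{x\in(A\cup\partial A)\setminus\{o\}}(u_x-u_{x^-})\Big)\prod_{x\in A\setminus\{o\}}du_x.$$

This is positive. It is smooth in $a$, being an entry of the exponential of a finite matrix.

Put $\psi_o=1$ and $\psi_x=\psi_{x^-}e^{-\kappa_x(u_x-u_{x^-})}$. For $u\in[u_{x^-},a]$, define

$$\phi_x(u)=(1-u/a)\,\psi_{x^-}e^{-\kappa_x(u-u_{x^-})},\qquad \alpha_x(u)=-\phi_x'(u)\ge0.$$

For $\delta\ge0$, set $\tilde u_o=0$ and $\tilde u_x=u_x+\delta(1-\phi_x(u_x))$. With the ancestors' times fixed, as $u_x$ increases from $u_{x^-}$ to $a$, the variable $\tilde u_x$ increases from $\tilde u_{x^-}$ to $a+\delta$. Hence $u\mapsto\tilde u$ is a triangular bijection onto the integration domain for time $a+\delta$. Its Jacobian is $\prod_{x\in A\setminus\{o\}}(1+\delta\alpha_x(u_x))$. The sum in the exponent increases by $\delta B$, where

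$$B=\sum_{x\in(A\cup\partial A)\setminus\{o\}}\int_{u_{x^-}}^{u_x}\alpha_x(u)\,du.$$

Evaluate these quantities at the random set $V^a$ and its infection times. Then

$$\mu_{a+\delta}(A)=\mathbb E\Big[\mathbf 1_{\{V^a=A\}}\,e^{-\delta B}\prod_{x\in A\setminus\{o\}}(1+\delta\alpha_x(u_x))\Big].$$

On $\{V^a=A\}$ all these variables are bounded, so we may differentiate at $\delta=0$. This gives

$$m_1:=\frac{\mu_a'}{\mu_a}=\mathbb E[Z\mid V^a],\qquad m_2:=\frac{\mu_a''}{\mu_a}=\mathbb E[Z^2-U\mid V^a],\tag{10}$$

where $Z=\sum_x\alpha_x(u_x)-B$ and $U=\sum_x\alpha_x(u_x)^2$, with both sums over $V^a\setminus\{o\}$.

*Step 3: moments.* A node $x$ is infected at rate one once its parent is, and the function $\alpha_x$ depends only on the infection times of its ancestors. So $Z$ is a compensated sum of jumps: it is the value at time $a$ of a local martingale with quadratic variation $U$.

Let $\tau_y$ be the delay of the edge entering $y$. For $x\in V^a$ we have $\psi_x=\exp(-\sum\kappa_y\tau_y)$, summed along the path from $o$ to $x$. Define $\psi_x$ by this formula for every $x$. By independence, $\|\psi_x^2\|_2=w_x$.

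Since $1/a\le48C_x$, we have $\alpha_x(u_x)\le(\kappa_x+1/a)\psi_x\lesssim C_x\psi_x$. Minkowski's inequality and (9) now give $\|U\|_2\lesssim\hat c$. By BDG, $\|Z\|_4^2\lesssim\hat c$.

View $f_a=\sqrt{\mu_a}$ as a vector in $\ell^2$. Its coordinatewise derivatives are $f_a'=f_am_1/2$ and $f_a''=f_a(m_2/2-m_1^2/4)$. By (10) and Jensen's inequality,

$$\|f_a'\|^2\lesssim\hat c,\qquad \|f_a''\|\lesssim\hat c,\qquad \|(f_a')^2/f_a\|\lesssim\hat c.\tag{11}$$

Integrating the first bound proves (i).

*Step 4: a random shift.* Let $a\ge r/8$, and write $f_{a+\zeta}=f_a+\zeta f_a'+e_\zeta$. We claim that $\|e_\zeta\|\lesssim\hat c\zeta^2$. For $|\zeta|\le r/16$, this follows from Taylor's formula and (11). For $|\zeta|>r/16$, we have $\hat c\zeta^2\gtrsim1$, and the claim follows from $\|e_\zeta\|\le2+|\zeta|\,\|f_a'\|$.

Since $\mathbb E\zeta=0$, in each coordinate

$$f_a\le\sqrt{\mathbb E(f_a+\zeta f_a')^2}\le f_a+\frac{(f_a')^2}{2f_a}\,\mathbb E\zeta^2.$$

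The triangle inequality in $L^2$ of the law of $\zeta$ then gives

$$\Big|\sqrt{\mathbb E\mu_{a+\zeta}}-f_a\Big|\le\frac{(f_a')^2}{2f_a}\,\mathbb E\zeta^2+\sqrt{\mathbb Ee_\zeta^2}.$$

By (11) and the claim, the right side has $\ell^2$ norm $\lesssim\hat c\sqrt{\mathbb E\zeta^4}$. This proves (ii). ∎

To check the hypothesis of Lemma 4, we will use the identity

$$C=\frac S{1+S}\quad\Longrightarrow\quad S=C+(1+S)C^2.\tag{12}$$

By (2), (12) and Lemma 1, the lemma applies to $G_j$ rooted at $x_j$, with weights $C_{x^-x}$ and $\hat c=c_j$.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Take a 3-regular tree $G'$, and make one of its nodes $b$ the root of an additional infinite $m$-ary tree, where $m>27e^6$. Choose adjacent $s,v\in G'$ at distances $2t$ and $2t+1$ from $b$. Except with probability $e^{-t}+(e/4)^t$, the node $v$ is infected and $b$ is not.

The nodes of $G'$ contribute at most zero to $\mathcal L(s,t)$. If $v$ is infected, it contributes zero to $\mathcal L(v,t)$. For $j\ne v$,

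$$-\log p_{vj}(t)\le t+d(v,j)^2,\qquad -\log(1-p_{vj}(t))\le e^tp_{vj}(t).$$

Markov's inequality gives $p_{ij}(t)\le e^{3t}4^{-d(i,j)}$. So the contribution of $G'\setminus\{v\}$ to $-\mathcal L(v,t)$ has mean $O(e^{4t})$. It is therefore at most $e^{5t}$, except with probability $O(e^{-t})$.

If $b$ is not infected, each node $j\notin G'$ contributes

$$\log\frac{1-p_{vj}(t)}{1-p_{sj}(t)}\ge p_{sj}(t)-p_{vj}(t)\ge0$$

to $\mathcal L(v,t)-\mathcal L(s,t)$. For the $m^t$ nodes at depth $t$ below $b$, the middle expression equals $\Pr[\mathrm{Poisson}(t)=3t]\ge(27e)^{-t}$. Their total exceeds $e^{5t}$. All exceptional probabilities are $O(e^{-t/3})$, and a union bound over the snapshots completes the proof. ∎

### B.2 Proof of Theorem 1(a)

We use the notation of Appendix A.3. First we turn a vector $\nu$ into statistics.

**Lemma 5.** *Let $\sum_j|\nu_j|\le2$. Suppose that $k\le r$, or that $\nu$ is supported on $\{0,k\}$. Write $\sigma=\sigma(\nu)$ and $\beta=\beta(\nu)$. Then there are functions $X,Q$ on finite connected sets containing $s$ or $v$ such that:*

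- *on sets containing $s$, the pair $(X,Q)$ is that of a flow from $s$;*
- *on sets containing $v$, the pair $(X-\beta,Q-\sigma\beta)$ is that of a flow from $v$.*

*Both flows have strength $\sigma$ and cost $\lesssim\mathcal E(\nu)$.*

**Proof.** For each $0<j<k$ such that $x_j$ has degree two, move the mass $\nu_j$ to the indices $0$ and $k$, in proportions $1-j/k$ and $j/k$. This preserves $\sigma$ and $\beta$, and does not increase $\sum|\nu_j|$.

These indices have $c_j=r^{-2}$, and nothing is moved unless $k\le r$. By Cauchy–Schwarz, the total absolute mass $b$ that is moved satisfies $b^2\le\mathcal E(\nu)/r$. Each partial sum, and each of $\nu_0$ and $\nu_k$, changes by at most $b$. The new energy is thus at most $2\mathcal E(\nu)+2b^2(2k+4r)\le14\mathcal E(\nu)$. Replace $\nu$ by this new vector.

For every remaining index $j$, the tree $G_j$ contains a branch $(x_j,y)$ with $C_{x_jy}\ge c_j/\Delta$, because $r^{-2}\le1/(2r)$. Put $\nu_j\theta^{x_jy}$ on this branch. Putting $\nu_{\ge i}$ on the $i$-th path edge now gives a flow from $s$. Putting $\nu_{<i}$ there instead gives a flow from $v$. Both have strength $\sigma$ and cost $\lesssim\mathcal E(\nu)$.

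A connected set containing both $s$ and $v$ contains the path. On such a set, the two linear sums differ by $\sum_i(\nu_{\ge i}-\nu_{<i})=\beta$. The two quadratic sums differ by $\sum_i(\nu_{\ge i}^2-\nu_{<i}^2)=\sigma\beta$. So the two prescriptions for $(X,Q)$ agree. ∎

We now define three statistics. Their moments, for times at most $r$, come from Lemma 2.

*The statistic $X^-$.* If $k\le r$, apply Lemma 5 to $\nu^-$ and put $J^*=J$. If $k>r$, apply it to $(-1,0,\dots,0,1)$ and put $J^*=k$. This vector has $\beta=2k$ and $\mathcal E\le2k+4r\le6k$. In both cases $J^*\ge J$ and the flows have cost $\lesssim J^*$. The resulting statistic $X^-$ has mean $0$ under source $s$ and mean $2J^*$ under source $v$. Its variances are $\lesssim J^*$.

*The statistic $X^+$.* Suppose that $J^*<1$. Then $k\le r$, and $\Sigma+J\lesssim\Sigma$ by Lemma 1. Apply Lemma 5 to $\nu^+$ to obtain $X^+,Q^+$. The mean of $X^+$ is $t$ under $P_{s,t}$, and $t'+R_s-R_v$ under $P_{v,t'}$. Its variances are $\lesssim\Sigma$.

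*The statistic $Y$.* Still assuming $J^*<1$, for two independent snapshots put

$$Y(A,A')=\tfrac12\big(X^+(A)-X^+(A')\big)^2-Q^+(A).$$

Since $\mathbb EM^2=\mathbb EQ$ in Lemma 2, the mean of $Y$ is $0$ under $P_{s,t}$, and $R_v-R_s$ under $P_{v,t'}$. Its variances are $\lesssim\Sigma^2$.

Suppose a statistic $f$ has means differing by $\delta$, and variances at most $w$, under two laws $P,P'$. Center $f$ at the midpoint of its means. By Cauchy–Schwarz,

$$\delta^2\le H^2(P,P')\sum f^2(\sqrt P+\sqrt{P'})^2\le H^2(P,P')\,(4w+\delta^2).$$

Applied to $X^-$, this gives $H^2\gtrsim\min\{1,J^*\}$, which settles the case $J^*\ge1$. If $J^*<1$, apply it also to $X^+$ and to $Y$. For $Y$, use $H^2(P^{\otimes2},P'^{\otimes2})\le2H^2(P,P')$. We obtain $H^2\gtrsim\min\{1,x\}$ for each of the three terms $x$ of $D$, and hence $H^2\gtrsim\min\{1,D\}$. ∎

### B.3 Proof of Theorem 1(b)

Since $H^2\le2$, we may assume that $D\le2^{-9}$. Take $z$ from Lemma 3(b). Then $k\le k^2\le64rJ\le r/8$, and $R_s,R_v\ge\Sigma/3$. Exchanging $(s,t)$ with $(v,t')$ leaves $D$ unchanged and replaces $z$ by $k-z$. So we may assume that $n:=k-2z\ge0$.

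*Step 1: giving all components the same age.* Let $\mu_a^j$ be the snapshot law in $G_j$ from $x_j$ at time $a$. Regard $\mu_a=\bigotimes_j\mu_a^j$ as a law on subsets of $G$ that contain the path.

Let $T_j$ be the total delay from $s$ to $x_j$. Given these delays, on the event $T_k\le r/8$, the snapshot from $s$ has law $\bigotimes_j\mu^j_{t-T_j}$. All the ages $t-T_j$ are then at least $r/8$. We also have

$$\mathbb E(T_j-T_z)^2\le2(j-z)^2,\qquad \Pr[T_k>r/8]\le128k^2/r^2\lesssim J.$$

Convexity, subadditivity, Lemma 4(i) and (5) give

$$H^2(P_{s,t},\mathbb E\mu_{t-T_z})\lesssim\sum_jc_j(j-z)^2+J\lesssim J.\tag{13}$$

In the same way,

$$H^2(P_{v,t'},\mathbb E\mu_{t'-(T_k-T_z)})\lesssim J.\tag{14}$$

*Step 2: comparing the two mixtures.* Form a tree $\hat G$ by gluing the roots of $G_0,\dots,G_k$ into one node $x_*$. Attach to $x_*$ a new path of $z$ edges, and root $\hat G$ at the far end of this path. Let $\hat\mu_a$ be its snapshot law.

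Keep the weights $C_{x^-x}$ inside the $G_j$. For the $i$-th new edge counted from $x_*$, give its endpoint farther from the root the weight $1/(i+1/c)$. This is at least $1/(3r)$. By (5), $c\le c_z+16J\le\Delta+4$. So (12) shows that Lemma 4 applies to $\hat G$ with

$$\hat c=\frac1{z+1/c}\le\frac5{R_s}\lesssim\frac1\Sigma,$$

where the first inequality uses (6).

Map a snapshot of $\hat G$ to a subset of $G$ by keeping its nodes strictly below $x_*$ and adding $x_0,\dots,x_k$. This sends $\hat\mu_a$ to $\mathbb E\mu_{a-T_z}$ for every real $a$. The delay $T_k-T_z$ is a sum of $z+n$ independent exponentials. Hence the mixtures in (13) and (14) are the images of

$$\hat\mu_t\qquad\text{and}\qquad\mathbb E\hat\mu_{t'-n+\zeta},$$

where $\zeta$ is $n$ minus a sum of $n$ independent exponentials of mean one.

We have $\mathbb E\zeta=0$, $\mathbb E\zeta^4=3n^2+6n\le9n^2$, and $t'-n\ge r/8$. Compare both laws with $\hat\mu_{t'-n}$, using the two parts of Lemma 4. Together with (13) and (14), this gives

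$$H^2(P_{s,t},P_{v,t'})\lesssim J+\frac{(t'-t-n)^2}\Sigma+\frac{n^2}{\Sigma^2}.$$

By (6), $|n-(R_v-R_s)|\le6\sqrt{J\Sigma}$. Since $\Sigma\gtrsim1$, the right side is $\lesssim D$. ∎

### B.4 Proof of Theorem 2

First we count the nodes that are hard to tell from $s$. The count also shows that the minimum defining $\gamma(s)$ is attained.

**Lemma 6.** *Let $M_0=4(\Delta+1)^2r^2$. For every integer $n\ge1$, at most $M_0^n$ nodes $v$ have $J(s,v)\le n/32$.*

**Proof.** Suppose that $J(x,y)\le1/32$ and $x\ne y$. Apply Lemma 3(b) to the path from $x$ to $y$, and let $h=g(x_z,\cdot)/R_{x_z}$. This voltage is at most one. So the current on a path edge is at most the sum of the $c_j$ beyond it, as seen from $x_z$. The voltage drop to either end of the path is thus at most $\sum_jc_j|j-z|\le1/2$. Since $x_z$ lies between $x$ and $y$,

$$g(x,y)=R_{x_z}h(x)h(y)\ge\frac1{4(\Delta+1)}.$$

The same lower bound holds for $y=x$. As $\sum_yg(x,y)=r^2$, at most $4(\Delta+1)r^2$ nodes $y$ satisfy $J(x,y)\le1/32$. At most $M_0$ nodes lie within distance one of these.

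Now walk from $s$ to $v$, and end a segment as soon as $J$ between its endpoints exceeds $1/32$. Effective resistance is a metric, so $J$ is superadditive along a path. It is nonnegative by (8). Hence there are at most $n-1$ complete segments, followed by one possibly empty segment. Given its start, each segment has at most $M_0$ possible endpoints. ∎

**The pairwise test.** Fix an order for each pair $\{s,v\}$, write $\Gamma=\Gamma(s,v)$, and use the statistics of Appendix B.2.

If $J^*\ge\Gamma/2$, choose $v$ when the sample mean of $X^-$ exceeds $J^*$, and choose $s$ otherwise. By Lemma 2, either error probability is at most $\exp(-N\lambda J^*+KN\lambda^2J^*)$ for $0\le\lambda\le1/8$. A small constant $\lambda$ gives the bound $e^{-N\Gamma/K}$.

If $J^*<\Gamma/2$, then $J^*<\Gamma/2<(R_s-R_v)^2/\Sigma^2<1$, so $Y$ is defined. Split the snapshots into blocks of $\lceil K/\Gamma\rceil$ pairs. Each block votes for $s$ if its average of $Y$ is closer to $0$ than to $R_v-R_s$, and for $v$ otherwise. By Chebyshev's inequality, a vote is wrong with probability at most $1/4$. Take the majority, breaking ties arbitrarily. By Hoeffding's inequality, the error probability is at most $2e^{-N\Gamma/K}$, with a larger $K$.

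**Part (a).** A neighbor of $s$ has $\Gamma\le2$, so $\gamma(s)\le2$. If $(n-1)/32<J(s,v)\le n/32$, then

$$\Gamma(s,v)\ge\max\{\gamma(s),(n-1)/32\}\ge n\gamma(s)/128.$$

The algorithm is correct if $s$ wins all its tests. By Lemma 6, it fails with probability at most

$$2\sum_{n\ge1}\big(M_0e^{-N\gamma(s)/K}\big)^n.$$

This is at most $\epsilon$ under the stated condition on $N$.

**Part (c).** By (1), succeeding under two laws with different sources requires

$$N\gtrsim H^{-2}\log(1/\epsilon)\qquad\text{whenever }H^2\le1.\tag{15}$$

For neighbors, (3) gives $J\le1/R_s$ and $|R_s-R_v|\le1$. Thus $D(s,t;v,t)\lesssim1/R_s$. If $R_s$ exceeds a large constant, Theorem 1(b) and (15) prove the claim.

It remains to show that $N\gtrsim\log(1/\epsilon)$ always holds. Condition both laws on the delay of $sv$ being at most $\delta\le1/8$. By Lemma 4(i) and convexity, both conditional laws are within Hellinger distance $K\delta$ of $\mu_t^0\otimes\mu_t^1$. For a small constant $\delta$, their affinity $\sum\sqrt{PP'}=1-H^2/2$ is therefore at least $1/2$. The unconditioned laws then have affinity at least $(1-e^{-\delta})/2$, and (1) applies.

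**Part (b).** If $\gamma(s)$ exceeds a small constant, use part (c) and $R_s\gtrsim1$. Otherwise, take $v$ with $\Gamma(s,v)=\gamma(s)$, and put $t'=t+R_v-R_s$. Since $\Sigma\le2r$,

$$|t'-t|\le2r\sqrt{\gamma(s)}\le r/12.$$

Thus $t'\in[r/4,r]$ and $D(s,t;v,t')=\gamma(s)$. Theorem 1(b) and (15) complete the proof. ∎

### B.5 Proof of Theorem 3

Put $F(v)=0$ if $v$ is missing from some snapshot, and let $\hat F=e^{-\lambda\sum_nt_n}F$.

*Wrong nodes have small scores.* Let $d(s,v)=j\ge1$. One of the two chosen branches at $v$ does not contain $s$. Suppose $v$ is infected at time $T\le t_n$ in the $n$-th spread. Then this branch holds an independent SI process of age $t_n-T$. By (4), its product has conditional mean at most $e^{\lambda(t_n-T)}$. Since $\mathbb Ee^{-\lambda T}=(1+\lambda)^{-j}$,

$$\mathbb E\hat F(v)\le(1+\lambda)^{-Nj}=e^{-\omega j}.$$

The choice $\omega\ge\omega_0$ gives $\Delta e^{-\omega}\le e^{-\omega/2}/2$. By Markov's inequality,

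$$\Pr\big[\hat F(v)\ge e^{-m\omega/4}\text{ for some }v\text{ with }d(s,v)\ge m\big]\le e^{m\omega/4}\sum_{j\ge m}(\Delta e^{-\omega})^j\le e^{-m\omega/4}.\tag{16}$$

*The source has a large score.* The choice $\omega\le N\omega_0$ gives $\lambda\le4\Delta^2$ and $\lambda\lesssim\omega/N$. Each flow $\theta^{s,i}$ is nonnegative and has cost at most $4\rho(s)$. For one snapshot, put $\Pi=e^{-\lambda t_n}\prod_{e\subset A_n}(1+\lambda\theta^{s,i}_e)$. In the notation of Lemma 2, $\log\Pi\ge\lambda M-\lambda^2Q$.

With $\eta=1/(128\Delta^4)$, Cauchy–Schwarz and Lemma 2 give

$$\mathbb E\Pi^{-\eta}\le(\mathbb Ee^{-2\eta\lambda M})^{1/2}(\mathbb Ee^{2\eta\lambda^2Q})^{1/2}\le e^{K\lambda^2\rho(s)}.$$

Multiply over the snapshots, apply Markov's inequality, and add over the two branches:

$$\Pr\big[\hat F(s)<e^{-m\omega/4}\big]\le2\exp\big(-\eta m\omega/4+K\omega^2\rho(s)/N\big).\tag{17}$$

Outside the events in (16) and (17), we have $d(\hat s,s)<m$. This proves the tail bound, with a constant $K\ge1$.

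For one snapshot, take $\omega=\omega_0$. For exact recovery, take $m=1$, $\omega=\max\{\omega_0,2K\log(3/\epsilon)\}$ and $N\ge2K^2\omega\rho(s)$. ∎

### B.6 Proof of Corollary 1

Let $r=\lceil2t\rceil$, so that $r/3\le t\le r$.

For the upper bound, consider in any branch the unit flow that splits equally at each node. If $\ell<\infty$, its values at level $i$ are at most $2^{-\lfloor(i-1)/\ell\rfloor}$ and sum to one. Its energy is therefore at most $2\ell$. So in all cases $\hat R_{xy}\le\min\{r,2\ell\}$, and Lemma 1 gives $\rho(s)\lesssim\min\{t,\ell\}$ for every $s$. Now apply Theorem 3.

For the lower bound, by Theorem 2(c) it suffices to find $s$ with $R_s\gtrsim\min\{r,\ell\}$. If $\ell=1$, any node will do. Otherwise put $w=\lfloor\min\{r,\ell\}/2\rfloor$, and let $s$ be the center of a path of $2w$ edges whose interior nodes have degree two. Dirichlet's principle with $h=(1-d(s,\cdot)/w)_+$ gives

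$$\frac1{R_s}\le\frac2w+\frac{2w}{r^2}\le\frac3w.\qquad∎$$

## References

[1] S. Feizi, M. Médard, G. Quon, M. Kellis and K. Duffy, "Network infusion to infer information sources in networks," arXiv:1606.07383.

[2] D. Shah and T. Zaman, "Rumors in a network: Who's the culprit?" *IEEE Trans. Inf. Theory* 57, 2011.

[3] D. Shah and T. Zaman, "Finding rumor sources on random trees," *Oper. Res.* 64, 2016.

[4] Z. Wang, W. Dong, W. Zhang and C. W. Tan, "Rumor source detection with multiple observations: Fundamental limits and algorithms," *ACM SIGMETRICS*, 2014.

[5] J. Khim and P.-L. Loh, "Confidence sets for the source of a diffusion in regular trees," arXiv:1510.05461.

[6] L. Addario-Berry, C. Fontaine, R. Khanfir, L.-R. Langevin and S. Têtu, "Optimal root recovery for uniform attachment trees and d-regular growing trees," arXiv:2411.18614.

[7] M. Z. Rácz and J. Richey, "Rumor source detection with multiple observations under adaptive diffusions," arXiv:2006.11211.

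[8] P.-D. Yu and C. W. Tan, "Unraveling the viral spread of misinformation: Maximum-likelihood estimation and starlike tree approximation in Markovian spreading models," arXiv:2403.14890.

[9] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, "Broadcasting on trees and the Ising model," *Ann. Appl. Probab.* 10, 2000.

[10] R. Lyons and R. Pemantle, "Random walk in a random environment and first-passage percolation on trees," *Ann. Probab.* 20, 1992.

[11] R. Pemantle and Y. Peres, "Planar first-passage percolation times are not tight," in *Probability and Phase Transition*, Kluwer, 1994.

[12] S. Chatterjee, "A general method for lower bounds on fluctuations of random variables," *Ann. Probab.* 47, 2019.

[13] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete* 65, 1983.

[14] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

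[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[16] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, 2002.
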